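\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\op}[1]{\mathscr{#1}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}

\title{The Toeplitz-structured closed form for algebraic Riccati equations as an operator identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

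\begin{document}
\maketitle

\begin{abstract}
For an unstable state matrix, the Toeplitz-structured closed form of the stabilizing solution of a discrete-time algebraic Riccati equation has been known only as a limit of finite sections. We prove that it is an exact identity of operators between Hilbert spaces built from the Toeplitz matrices. The equation may be indefinite or nonsymmetric, and its coefficients may be bounded operators on Hilbert spaces. Under detectability, which can be arranged without changing the equation, the closed form is defined if and only if the stabilizing solution exists. It is then the limit of geometrically convergent rectangular sections, even when the square sections converge to a wrong solution.

For definite equations with a positive semi-definite solution, we settle the question of Guo and Liang on unbounded operators: closed operators in $\ell^2$ produce the minimal solution up to a defect that solves a Bernoulli equation. For stabilizable and detectable matrix equations, the rank of the defect is the number of eigenvalues of the state matrix outside the closed unit disk. In Hilbert spaces the defect vanishes for a power-bounded state operator, whereas no bound on the powers that tends to infinity is sufficient.
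\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the discrete-time algebraic Riccati equation (DARE) of linear-quadratic control,
\begin{equation}\label{eq:basic}
X=A^*X(I+BB^*X)^{-1}A+C^*C .
\end{equation}
One usually wants the d-stabilizing solution, for which $(I+BB^*X)^{-1}A$ has spectral radius less than one. Let $\op V$ be the infinite block column with entries $C,CA,CA^2,\dots$, let $\op T$ be the lower triangular block-Toeplitz matrix with first column $0,CB,CAB,\dots$, and let $V_t,T_t$ be their leading sections. For matrices with $(A,B)$ d-stabilizable and $(C,A)$ d-detectable, Guo and Liang \cite[Theorem~3.1]{GL} proved that $V_t^*(I+T_tT_t^*)^{-1}V_t$ increases to the d-stabilizing solution, which they wrote as
\begin{equation}\label{eq:GL}
X_\star=\op V^*(I+\op T\op T^*)^{-1}\op V .
\end{equation}
For d-stable $A$ this is a product of bounded operators. Otherwise \eqref{eq:GL} only stands for the limit, and \cite[Section~6]{GL} asks whether it can be derived directly from the theory of unbounded operators.

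Related results fall into four groups.
\begin{enumerate}
\item Closed forms have since been found for stochastic equations \cite{GLs}, nonsymmetric equations \cite{GLn} and the indefinite equations of $H^\infty$ control \cite{GLh}. Each is again a limit of finite sections. The convergence proofs in \cite{GLn,GLh} use the stabilizing solution of the dual equation, as does the theory of doubling \cite{LX}. Dense methods such as \cite{MP} avoid the dual solution but give no Toeplitz form.
\item If $A$ is stable, or has first been stabilized by feedback, the existence of a stabilizing solution is equivalent to the invertibility of a bounded Toeplitz operator \cite{IOW,AFIJ}. There are versions for operator-valued symbols \cite{HKR} and for rational symbols with poles on the unit circle \cite{GHJR}.
\item In Hilbert spaces, \eqref{eq:basic} has a positive semi-definite solution exactly when every initial state has finite cost, and the fixed point iteration from zero then increases to the minimal one \cite{Zab,OS}.
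\item A scalar lower triangular Toeplitz matrix is densely defined in $\ell^2$ exactly when its symbol is in the Smirnov class, and the domain of its adjoint is then a de Branges--Rovnyak space \cite{Sar}.
\end{enumerate}
None of them gives an operator meaning to \eqref{eq:GL} for a general unstable $A$.

This paper makes three contributions. First, Theorem~\ref{thm:main} proves the closed form as an identity of operators, for definite, indefinite and nonsymmetric equations with bounded coefficients in Hilbert spaces. Under detectability the closed form is defined if and only if the d-stabilizing solution exists. No stability of $A$, sign condition or dual solution is required.

Second, Theorems~\ref{thm:l2} and~\ref{thm:growth} answer the question of \cite{GL}. Under the assumptions of that paper, closed operators in $\ell^2$ produce \eqref{eq:GL} if and only if $\rho(A)\le1$. For $\rho(A)>1$ they cannot, however $\op V$ is approximated by square-summable columns. An exact formula with one extra term holds instead. In infinite dimensions we find sharp growth conditions on $\N{A^k}$ for this term to vanish.

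Third, Theorem~\ref{thm:sections} gives finite Toeplitz-structured approximations that converge geometrically for every detectable equation with a d-stabilizing solution. For \eqref{eq:basic} they coincide with those of \cite{GL}.

Several ideas are borrowed. Optimizing over square-summable input-output pairs follows Opmeer and Staffans \cite{OS}. The splitting in Theorem~\ref{thm:l2} is of the regular-plus-singular type introduced by Simon \cite{Sim}. The link between vanishing control energy, the Bernoulli equation and the spectrum is studied in continuous time by Priola and Zabczyk \cite{PZ}. Contractions with slowly growing negative powers are studied in \cite{Est}, and rectangular sections are an established remedy for bounded operators \cite{HH,Lin}.

Section~\ref{sec:prelim} builds the spaces. Section~\ref{sec:dare} contains the results on DAREs, and Section~\ref{sec:care} transfers them to continuous time. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. One construction is deferred to Appendix~\ref{app}.

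\textbf{Notation.}
Spaces are complex Hilbert spaces, inner products are linear in the first argument, and invertible means boundedly invertible. An operator $M$ is d-stable if its spectral radius satisfies $\rho(M)<1$, and $\succeq$ is the usual order of self-adjoint operators. Eigenvalues are counted with algebraic multiplicity. Sequences are indexed by $0,1,2,\dots$. We write $S$ and $S^*$ for the right and left shifts, and $P_t$ for the map that annihilates the entries with index at least $t$. The space $\bY^t$ is identified with the range of $P_t$ in $\ell^2(\bY)$.

\section{Preliminary}\label{sec:prelim}
Let $\Sigma=(A,B,C,D)$ be a system with bounded coefficients,
\[
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_k\in\bX,\ u_k\in\bU,\ y_k\in\bY .
\]
Its output is $y=\op Vx_0+\op Tu$, where
\[
\op V=\begin{bmatrix}C\\CA\\CA^2\\\vdots\end{bmatrix},\qquad
\op T=\begin{bmatrix}D\\CB&D\\CAB&CB&D\\\vdots&\ddots&\ddots&\ddots\end{bmatrix}.
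\]
Each row has finitely many nonzero blocks, so $\op T$ acts on arbitrary sequences. For a pair $w=(u,y)$ put $\op Ew=y-\op Tu$. We call $w$ a \emph{trajectory from $x$} if $\op Ew=\op Vx$. In that case $S^*w$ is a trajectory from $Ax+Bu_0$.

Write $\bL=\ell^2(\bU)\oplus\ell^2(\bY)$ and $\cG=\{w\in\bL:\op Ew=0\}$. The subspace $\cG$ is closed, and $S\cG\subset\cG$ because $\op ES=S\op E$. Let $V_t,T_t$ be the leading sections with $t$ block rows, and put
\[
E_t=P_t\op E=\begin{bmatrix}-T_t&I\end{bmatrix}P_t,\qquad N_t=E_tE_t^*=I+T_tT_t^*,\qquad \Pi_t=E_t^*N_t^{-1}E_t .
\]
The conjugate transposed matrix $\op T^*$ maps finitely supported sequences $\phi$ to finitely supported ones. With $\op E^*\phi=(-\op T^*\phi,\phi)$ we have
\begin{equation}\label{eq:pair}
\ip{\op Ew}{\phi}=\ip{w}{\op E^*\phi},\qquad w\in\bL .
\end{equation}
The closed form will act between spaces of the following two kinds:
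\begin{itemize}
\item $\cH_-=\op E\bL=\ell^2(\bY)+\op T\ell^2(\bU)$, with the norm $\N f_-=\min\{\N w:w\in\bL,\ \op Ew=f\}$;
\item $\cH_+$, the completion of the finitely supported sequences in the norm $\N\phi_+=(\N\phi^2+\N{\op T^*\phi}^2)^{1/2}$.
\end{itemize}
If $\op T$ is bounded, both are $\ell^2(\bY)$ with an equivalent norm. We set $\N f_-=\infty$ for $f\notin\cH_-$.

\begin{lemma}\label{lm:spaces}
\begin{enumerate}
\item $\op E^*$ extends to a unitary map $\cH_+\to\cG^\perp$, and $\op E\colon\cG^\perp\to\cH_-$ is unitary.
\item The $\Pi_t$ are orthogonal projectors onto $\op E^*\bY^t$ and increase strongly to the orthogonal projector onto $\cG^\perp$. For every sequence $f$, the numbers $\N{N_t^{-1/2}P_tf}$ tend to $\N f_-$.
\item If $\op V\bX\subset\cH_-$, then $\op V\colon\bX\to\cH_-$ is bounded, and $\op V^*\phi=\sum_k(CA^k)^*\phi_k$ extends to a bounded map $\cH_+\to\bX$. It satisfies $\ip{\op V^*\phi}{x}=\ip{\op E^*\phi}{w}$ for every trajectory $w\in\bL$ from $x$.
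\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:pair}, $\cG$ is the orthogonal complement of the vectors $\op E^*\phi$ with $\phi$ finitely supported. These vectors are therefore dense in $\cG^\perp$. The shortest solution of $\op Ew=f$ is the one in $\cG^\perp$. This proves Item~1 and the statement on $\Pi_t$.

For $f=\op Ew$ with $w\in\cG^\perp$ we get $\N{N_t^{-1/2}P_tf}=\N{\Pi_tw}\to\N w=\N f_-$. For an arbitrary $f$, the vector $w_t=E_t^*N_t^{-1}P_tf$ has norm $\N{N_t^{-1/2}P_tf}$ and satisfies $E_kw_t=P_kf$ for $k\le t$. If a subsequence of $\{w_t\}$ is bounded, a weak limit point solves $\op Ew=f$. This proves Item~2.

Item~3 follows from the uniform boundedness principle for the operators $N_t^{-1/2}V_t$ and from \eqref{eq:pair}.
\end{proof}

The system is \emph{d-stabilizable} if some $A+BF$ is d-stable, and \emph{d-detectable} if some $A+LC$ is d-stable. The first property implies $\op V\bX\subset\cH_-$. Under the second, the relation $x_{k+1}=(A+LC)x_k+(B+LD)u_k-Ly_k$ gives a constant $\mu$ such that every trajectory $w$ satisfies
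\begin{equation}\label{eq:det}
\sum_{k\le t}\N{x_k}^2\le\mu^2\left(\N{x_0}^2+\N{P_tw}^2\right),\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{lm:tail}
Let $\Sigma$ be d-detectable with $\op V\bX\subset\cH_-$. Put $\beta^2=1+\mu^2\N{\op V}^2$, where the norm is that of $\op V\colon\bX\to\cH_-$.
\begin{enumerate}
\item Let $g=P_tg$ and $E_tg=0$, and let $x_t$ be the state reached from $0$ under the input of $g$. Then $\op Eg=-S^t\op Vx_t$ and $\N{x_t}\le\mu\N g$.
\item For $w\in\cG^\perp$ we have $\N{(I-\Pi_t)w}\le\beta\N{(I-P_t)w}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Before time $t$, $g$ agrees with the trajectory from $0$ that has the same input. From time $t$ on, $g$ is zero while that trajectory has the output $CA^{k-t}x_t$. With \eqref{eq:det} this gives Item~1.

For Item~2, note that $P_t-\Pi_t$ is the orthogonal projector onto the vectors $g$ of Item~1. Take $g=(P_t-\Pi_t)w$ and let $h$ be the shortest trajectory from $x_t$. Then $g+S^th\in\cG$ and $\N h\le\mu\N{\op V}\N g$. Hence
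\[
\N g^2=\ip wg=-\ip{w}{S^th}\le\mu\N{\op V}\,\N{(I-P_t)w}\,\N g .
\]
Finally, $\N{(I-\Pi_t)w}^2=\N g^2+\N{(I-P_t)w}^2$.
\end{proof}

\section{DARE}\label{sec:dare}
Take a second system $\wh\Sigma=(\wh A,\wh B,\wh C,\wh D)$ with state space $\wh\bX$ and the same $\bU,\bY$. All objects built from it carry a hat. For bounded $X\colon\bX\to\wh\bX$ put $R_X=I+\wh D^*D+\wh B^*XB$. We study the equation
\begin{equation}\label{eq:dare}
X=\op D(X):=\wh A^*XA+\wh C^*C-(\wh A^*XB+\wh C^*D)R_X^{-1}(\wh B^*XA+\wh D^*C),
\end{equation}
where invertibility of $R_X$ is part of being a solution. The gains of a solution are
\[
F=-R_X^{-1}(\wh B^*XA+\wh D^*C),\qquad \wh F=-(R_X^*)^{-1}(B^*X^*\wh A+D^*\wh C).
\]
It is \emph{d-stabilizing} if $A+BF$ and $\wh A+\wh B\wh F$ are d-stable. We call \eqref{eq:dare} \emph{definite} if $\wh\Sigma=\Sigma$. Equation \eqref{eq:basic} is the definite case with $D=0$.

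The following condition is used only where it is stated:
\begin{equation}\label{eq:ass}
\fbox{$\Sigma$ and $\wh\Sigma$ are d-detectable.}
\end{equation}

\begin{remark}\label{rk:pad}
Arbitrary weights $Q,L_1,L_2,R$ in place of $\wh C^*C$, $\wh C^*D$, $\wh D^*C$, $I+\wh D^*D$ are covered by factoring
\[
\begin{bmatrix}Q&L_1\\L_2&R-I\end{bmatrix}=\begin{bmatrix}\wh C&\wh D\end{bmatrix}^*\begin{bmatrix}C&D\end{bmatrix}.
\]
Condition \eqref{eq:ass} is a property of this factorization and can always be achieved. Replace $C$ and $\wh C$ by
$\left[\begin{smallmatrix}C\\H\\0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}\wh C\\0\\\wh H\end{smallmatrix}\right]$, and pad $D,\wh D$ with zeros. This leaves \eqref{eq:dare} unchanged, and identity operators $H,\wh H$ always give \eqref{eq:ass}. The new pair of systems need not be definite.
\end{remark}

We use \eqref{eq:dare} through the sesquilinear form
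\[
q_X=\ip u{\hat u}+\ip{Cx+Du}{\wh C\hat x+\wh D\hat u}+\ip{X(Ax+Bu)}{\wh A\hat x+\wh B\hat u}-\ip{Xx}{\hat x}.
\]
Comparing coefficients shows that $X$ is a solution with gains $F,\wh F$ if and only if $R_X$ is invertible and
\begin{equation}\label{eq:square}
q_X=\ip{R_X(u-Fx)}{\hat u-\wh F\hat x}\qquad\text{for all }x,u,\hat x,\hat u .
\end{equation}

\subsection{In the operator view}
On finitely supported sequences, $I+\op T\wh{\op T}^*=\op E\wh{\op E}^*$. By Lemma~\ref{lm:spaces} this operator extends to a contraction $\op K\colon\wh\cH_+\to\cH_-$. We say that \emph{the closed form is defined} if
\[
\op V\bX\subset\cH_-,\qquad \wh{\op V}\wh\bX\subset\wh\cH_-,\qquad \op K\text{ is bijective}.
\]
Then
\begin{equation}\label{eq:closed}
X_\star:=\wh{\op V}^*\bigl(I+\op T\wh{\op T}^*\bigr)^{-1}\op V
\end{equation}
is a product of bounded operators $\bX\to\cH_-\to\wh\cH_+\to\wh\bX$.

\begin{theorem}\label{thm:main}
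\begin{enumerate}
\item If the closed form is defined, then $X_\star$ solves \eqref{eq:dare}.
\item Under \eqref{eq:ass}, the closed form is defined if and only if \eqref{eq:dare} has a d-stabilizing solution. That solution is then unique and equals $X_\star$.
\item For a definite equation, the closed form is defined if and only if $\op V\bX\subset\cH_-$, and this holds if and only if there is a positive semi-definite solution. Then $X_\star$ is the minimal such solution, and $V_t^*(I+T_tT_t^*)^{-1}V_t$ increases strongly to $X_\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:spaces}, $\op K$ is bijective exactly when $\op E$ maps $\wh\cG^\perp$ bijectively onto $\cH_-$, that is, when
\begin{equation}\label{eq:direct}
\bL=\cG\dotplus\wh\cG^\perp .
\end{equation}
In that case let $\op P$ be the bounded projector onto $\cG$ along $\wh\cG^\perp$. Its adjoint projects onto $\wh\cG$ along $\cG^\perp$. So \eqref{eq:direct} is symmetric in the two systems.

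\emph{Item 1.} Put $\op O=\wh{\op E}^*\op K^{-1}\op V$. Then $\op Ox$ is the unique trajectory of $\Sigma$ from $x$ that lies in $\wh\cG^\perp$. Symmetrically, let $\wh{\op O}\hat x$ be the unique trajectory of $\wh\Sigma$ from $\hat x$ in $\cG^\perp$. Item~3 of Lemma~\ref{lm:spaces} gives $X_\star=\wh{\op O}^*\op O$.

Let $Fx$ be the first input of $\op Ox$, and put $A_\star=A+BF$. Since $\wh\cG^\perp$ is invariant under $S^*$, uniqueness yields
\begin{equation}\label{eq:shift}
S^*\op O=\op OA_\star .
\end{equation}
Thus $\op Ox$ has the states $A_\star^kx$ and the inputs $FA_\star^kx$. Let $w(x,u)$ be the trajectory from $x$ with first input $u$ and with $S^*w(x,u)=\op O(Ax+Bu)$. Write $\op Ju=w(0,u)\in\cG$. By linearity, $w(x,u)=\op Ox+\op J(u-Fx)$. Define $\wh F$, $\wh A_\star$, $\hat w$ and $\wh{\op J}$ in the same way.

We evaluate $\ip{w(x,u)}{\hat w(\hat x,\hat u)}$ twice. Splitting off the first entries gives $q_{X_\star}+\ip{X_\star x}{\hat x}$. Using $\op Ox\perp\wh\cG$ and $\wh{\op O}\hat x\perp\cG$ gives $\ip{X_\star x}{\hat x}+\ip{\op J(u-Fx)}{\wh{\op J}(\hat u-\wh F\hat x)}$. The choice $x=0$, $\hat x=0$ shows that $\wh{\op J}^*\op J=R_{X_\star}=:R$. Hence \eqref{eq:square} holds.

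It remains to invert $R$. If $\hat g\in\wh\cG$ has first input $\hat u$, then $\hat g-\wh{\op J}\hat u\in S\wh\cG$. Also $\op Ju\perp S\wh\cG$, because $S^*\op Ju=\op OBu$. Therefore $|\ip{\op Ju}{\hat g}|=|\ip{Ru}{\hat u}|\le\N{Ru}\N{\hat g}$. Taking $\hat g=\op P^*\op Ju$ gives
\[
\N u\le\N{\op Ju}\le\N{\op P}\,\N{Ru}.
\]
By symmetry $R^*$ is bounded below as well, so $R$ is invertible.

\emph{Item 2.} Suppose that the closed form is defined. By \eqref{eq:det} there is $c$ with $\sum_k\N{A_\star^kx}^2\le c\N x^2$. Then $\N{A_\star^k}^2\le c$ for all $k$, and
\[
(t+1)\N{A_\star^tx}^2\le c\sum_{k\le t}\N{A_\star^kx}^2\le c^2\N x^2 .
\]
So $\N{A_\star^t}<1$ for large $t$, and $A_\star$ is d-stable. The same holds for $\wh A_\star$.

Conversely, let $X$ be a d-stabilizing solution with gains $F,\wh F$. The input $u_k=Fx_k+v_k$ with $v\in\ell^2(\bU)$ produces a trajectory $\op O'x+\op Mv$ from $x$. The operators $\op O',\op M$ are bounded into $\bL$, and the states are square-summable. In particular $\op V\bX\subset\cH_-$. By \eqref{eq:det}, every element of $\cG$ has square-summable states, so $\cG$ is the range of $\op M$. The same holds with hats. Summing \eqref{eq:square} over time gives
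\[
\ip{\op O'x+\op Mv}{\wh{\op O}'\hat x+\wh{\op M}\hat v}=\ip{Xx}{\hat x}+\sum_k\ip{R_Xv_k}{\hat v_k}.
\]
Thus $\wh{\op M}^*\op M$ acts entrywise as $R_X$, and $\op M(\wh{\op M}^*\op M)^{-1}\wh{\op M}^*$ is a bounded projector with range $\cG$ and kernel $\ker\wh{\op M}^*=\wh\cG^\perp$. This proves \eqref{eq:direct}, so the closed form is defined. The same identity shows that $\op O'x\perp\wh\cG$ and $\wh{\op O}'\hat x\perp\cG$. Hence $\op O'=\op O$, $\wh{\op O}'=\wh{\op O}$, and $X=\wh{\op O}^*\op O=X_\star$.

\emph{Item 3.} Now $\op K=\op E\op E^*$ is unitary, so only $\op V\bX\subset\cH_-$ is at issue. If this holds, $X_\star=\op O^*\op O$ is a solution by Item~1, and $\ip{X_\star x}{x}=\N{\op Vx}_-^2$. Conversely, let $X\succeq0$ be a solution and $w$ its closed-loop trajectory from $x$. By \eqref{eq:square}, $\N{P_tw}^2+\ip{Xx_t}{x_t}=\ip{Xx}{x}$. Therefore $\N{\op Vx}_-^2\le\ip{Xx}{x}$, which gives both the inclusion and the minimality. Finally, $V_t^*N_t^{-1}V_t=\op O^*\Pi_t\op O$ increases to $\op O^*\op O$ by Lemma~\ref{lm:spaces}.
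\end{proof}

For a d-stabilizable and d-detectable $\Sigma$, Items~2 and~3 give an operator proof of the convergence statement in \cite[Theorem~3.1]{GL}. Apart from the operator expression, Item~3 is classical \cite{Zab,OS}.

\subsection{In the view of unbounded operators in $\ell^2$}
Throughout this subsection the equation is definite and has a positive semi-definite solution. Thus $X_\star$ is the minimal one.

Let $\op T_0$ be the restriction of $\op T$ to its maximal domain
\[
\bD=\{u\in\ell^2(\bU):\op Tu\in\ell^2(\bY)\}.
\]
Its graph is $\cG$, so it is closed. We regard $\op T_0$ as a densely defined operator on the closure $\overline\bD$, and write $\op T_0^*$ for its adjoint. By von Neumann's theorem \cite[Theorem~V.3.24]{Kat},
\[
\op N=I+\op T_0\op T_0^*
\]
is self-adjoint in $\ell^2(\bY)$ and has a bounded inverse. This is the standard meaning of the middle factor in \eqref{eq:GL}.

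The sequence $\op Vx$ need not be square-summable. We therefore say that \emph{$\op N^{-1/2}f$ exists} if there are $f^{(j)}\in\ell^2(\bY)$ converging entrywise to $f$ such that $\op N^{-1/2}f^{(j)}$ converges in $\ell^2(\bY)$. The proof below shows that the limit does not depend on the choice of the $f^{(j)}$.

Write $\op Ox=(u_\star(x),y_\star(x))$. The inputs $u\in\ell^2(\bU)$ that make the output square-summable form the set $u_\star(x)+\bD$. Let $a(x)$ be the orthogonal projection of $u_\star(x)$ onto $\bD^\perp$, and define the bounded operator $X_\circ\succeq0$ by
\begin{equation}\label{eq:defect}
\ip{X_\circ x}{x}=\N{a(x)}^2=\inf\{\N u^2:u\in\ell^2(\bU),\ \op Vx+\op Tu\in\ell^2(\bY)\}.
\end{equation}

\begin{theorem}\label{thm:l2}
Let \eqref{eq:dare} be definite and have a positive semi-definite solution. Put
\[
F_\circ=-(I+B^*X_\circ B)^{-1}B^*X_\circ A,\qquad \op V_\circ x=\bigl\{(C+DF_\circ)(A+BF_\circ)^kx\bigr\}_{k\ge0}.
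\]
\begin{enumerate}
\item $X_\circ$ solves the Bernoulli equation $X=A^*X(I+BB^*X)^{-1}A$.
\item $\op N^{-1/2}\op V_\circ x$ exists for every $x$, and
\begin{equation}\label{eq:repair}
X_\star=X_\circ+\bigl(\op N^{-1/2}\op V_\circ\bigr)^*\bigl(\op N^{-1/2}\op V_\circ\bigr).
\end{equation}
\item If $X_\circ x=0$, then $\op V_\circ x=\op Vx$ and $\ip{X_\star x}{x}=\N{\op N^{-1/2}\op Vx}^2$. If $X_\circ x\ne0$, then $\N{\op N^{-1/2}f^{(j)}}\to\infty$ for every choice of $f^{(j)}\in\ell^2(\bY)$ converging entrywise to $\op Vx$.
\item $X_\circ=0$ if and only if $\bD$ is dense in $\ell^2(\bU)$.
\end{enumerate}
\end{theorem}
\begin{proof}
An input $u$ is admissible for $x$ in \eqref{eq:defect} exactly when $S^*u$ is admissible for $Ax+Bu_0$. Hence
\[
\ip{X_\circ x}{x}=\min_{u_0}\left(\N{u_0}^2+\ip{X_\circ(Ax+Bu_0)}{Ax+Bu_0}\right).
\]
This is Item~1, and the minimizer is $F_\circ x$. Completing the square at each step shows that every admissible $u$ satisfies
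\[
\N u^2\ge\N{P_tu}^2+\ip{X_\circ x_t}{x_t}\ge\ip{X_\circ x}{x}+\sum_{k<t}\N{u_k-F_\circ x_k}^2 .
\]
By continuity this also holds for $u=a(x)$, which lies in the closure of $u_\star(x)+\bD$. Since $\N{a(x)}^2=\ip{X_\circ x}{x}$, the input $a(x)$ is generated by the feedback $F_\circ$. Therefore
\begin{equation}\label{eq:split}
\op V_\circ x=\op Vx+\op Ta(x),\qquad\text{that is,}\qquad \op Vx=\op E(a(x),0)+\op V_\circ x .
\end{equation}

Next we identify $\op N$. For $f\in\ell^2(\bY)$ put $\phi=\op N^{-1}f$ and $w=(-\op T_0^*\phi,\phi)$. Then $w\in\cG^\perp$, $\op Ew=f$ and $\N w^2=\ip f\phi$. Hence
\begin{equation}\label{eq:iso}
\N{\op N^{-1/2}f}=\N f_-,\qquad f\in\ell^2(\bY).
\end{equation}
Let $\cH_-^0$ be the closure of $\ell^2(\bY)$ in $\cH_-$. Each entry of $f$ is a bounded linear function of $f\in\cH_-$. So \eqref{eq:iso} shows that $\op N^{-1/2}f$ exists exactly for $f\in\cH_-^0$, that it is unique, and that its norm is $\N f_-$. Moreover, suppose that $f^{(j)}\to f$ entrywise and that $\N{f^{(j)}}_-$ is bounded along a subsequence. A weak limit point in $\cH_-^0$ must then be $f$. Thus $f\notin\cH_-^0$ forces $\N{\op N^{-1/2}f^{(j)}}\to\infty$.

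We claim that \eqref{eq:split} is the orthogonal decomposition of $\op Vx$ with respect to $\cH_-^0$. The vector $(a(x),0)$ lies in $\cG^\perp$ and is orthogonal to every $(0,f)$ with $f\in\ell^2(\bY)$. Hence $\op E(a(x),0)$ is orthogonal to $\cH_-^0$ and has norm $\N{a(x)}$. On the other hand, $u_\star(x)-a(x)$ is the limit of some $u^{(j)}\in\bD$. So
\[
\op V_\circ x=\op E\bigl(u_\star(x)-a(x),y_\star(x)\bigr)
\]
is the limit in $\cH_-$ of the square-summable sequences $y_\star(x)-\op Tu^{(j)}$. This proves the claim. As $\ip{X_\star x}{x}=\N{\op Vx}_-^2$, Items~2 and~3 follow.

If $\bD$ is dense, then $a(x)=0$ for all $x$. Conversely, let $X_\circ=0$ and let $u$ be supported before time $t$. The state $x_t$ reached from $0$ has admissible inputs $v$ of arbitrarily small norm, and $u+S^tv\in\bD$. Hence $\bD$ is dense.
\end{proof}

\begin{remark}
No other closed realization of $\op T$ in $\ell^2$ avoids the divergence in Item~3. For a closed restriction $\op T_1$ of $\op T_0$, the proof of \eqref{eq:iso} shows that $\ip{(I+\op T_1\op T_1^*)^{-1}f}{f}$ is the minimum of $\N u^2+\N{f+\op Tu}^2$ over the domain of $\op T_1$. This is at least $\N f_-^2$.
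\end{remark}

So \eqref{eq:GL} holds in $\ell^2$ exactly when $X_\circ=0$. The next theorem tells when this happens.

\begin{theorem}\label{thm:growth}
Let \eqref{eq:dare} be definite and have a positive semi-definite solution.
\begin{enumerate}
\item Suppose that $\Sigma$ is d-stabilizable and d-detectable. Then $X_\circ x=0$ if and only if $\ip x{\xi_0}=0$ for every square-summable solution of
\begin{equation}\label{eq:back}
\xi_k=A^*\xi_{k+1},\qquad k\ge0 .
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item If $\dim\bX<\infty$, then $\rank X_\circ$ is the number of eigenvalues of $A$ with $|\lambda|>1$. Thus $X_\circ=0$ if and only if $\rho(A)\le1$.
\item If $\sum_k\N{A^k}^{-2}=\infty$, then $X_\circ=0$. For each $\alpha>1/2$ there is a d-stabilizable and d-detectable system with $\N{A^k}=(k+1)^\alpha$ and $X_\circ\ne0$.
\end{enumerate}
\item Without d-stabilizability or d-detectability, $X_\circ=0$ whenever $\liminf_k\N{A^k}<\infty$. For every sequence $\omega_k\ge1$ tending to infinity, there is a system with $\bU=\bY=\mathbb C$, $D=0$ and $\N{A^k}\le21\omega_k$ whose equation has a positive semi-definite solution and $X_\circ\succeq I$.
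\end{enumerate}
\end{theorem}
\begin{proof}
For $a\in\bD^\perp$ put $\xi_k=\op O^*\bigl((S^*)^ka,0\bigr)$. Then $\xi_k\to0$. Since $\ip x{\xi_0}=\ip{u_\star(x)}{a}$, we have $X_\circ x=0$ exactly when $x$ is orthogonal to all these $\xi_0$.

The trajectory $w(x,0)$ from the proof of Theorem~\ref{thm:main} differs from $\op Ox$ by an element of $\cG$, and $(a,0)\perp\cG$. Hence
\[
\ip x{\xi_0}=\ip{w(x,0)}{(a,0)}=\ip{\op OAx}{(S^*a,0)}=\ip{Ax}{\xi_1}.
\]
As $\bD^\perp$ is invariant under $S^*$, the sequence $\xi$ solves \eqref{eq:back}. Consequently
\begin{equation}\label{eq:xi}
\N{\xi_0}\le\N{A^k}\,\N{\xi_k}.
\end{equation}
This proves the first statement of Item~2. The second is proved in Appendix~\ref{app}.

In Item~1, $A_\star$ is d-stable by Theorem~\ref{thm:main}. So $\xi_k=\sum_j(FA_\star^j)^*a_{k+j}$ is square-summable, which proves the ``if'' part. Conversely, let $\xi$ be any square-summable solution of \eqref{eq:back}, and let $u$ be admissible for $x$ in \eqref{eq:defect}. The states satisfy
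\[
\ip{x_{k+1}}{\xi_{k+1}}=\ip{x_k}{\xi_k}+\ip{u_k}{B^*\xi_{k+1}},
\]
and they are bounded by \eqref{eq:det}. Hence $|\ip x{\xi_0}|\le\N B\N\xi\N u$. If $X_\circ x=0$, the right-hand side can be made arbitrarily small.

For (a), split a square-summable solution of \eqref{eq:back} along the spectral subspaces of $A^*$ for $|\lambda|<1$, $|\lambda|=1$ and $|\lambda|>1$. The first component of $\xi_0$ vanishes because $\xi_0=(A^*)^k\xi_k$. The second vanishes because a matrix with unimodular spectrum has no nonzero orbit tending to zero. Every vector of the third subspace starts an exponentially decaying solution. So $\ker X_\circ$ is the orthogonal complement of the third subspace.

The first statement of (b) follows from \eqref{eq:xi}. For the second, take $\bX=\bU=\bY=\ell^2(\mathbb C)$ with its standard basis $\{e_k\}$, and
\[
B=C=I,\qquad D=0,\qquad Ae_k=\Bigl(\frac{k+2}{k+1}\Bigr)^\alpha e_{k+1}.
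\]
Then $\N{A^k}=(k+1)^\alpha$, and $\xi_k=(k+1)^{-\alpha}e_k$ is a square-summable solution of \eqref{eq:back}.
\end{proof}

\subsection{In the matrix view}
We return to the general equation \eqref{eq:dare}. The square sections $K_t=I+T_t\wh T_t^*$ satisfy
\[
K_{t+1}=\begin{bmatrix}I&\\&K_t\end{bmatrix}+\begin{bmatrix}D\\V_tB\end{bmatrix}\begin{bmatrix}\wh D\\\wh V_t\wh B\end{bmatrix}^*,\qquad V_{t+1}=\begin{bmatrix}C\\V_tA\end{bmatrix}.
\]
By the Sherman--Morrison--Woodbury formula, the iteration $X_0=0$, $X_{t+1}=\op D(X_t)$ therefore produces
\begin{equation}\label{eq:sq}
X_t=\wh V_t^*K_t^{-1}V_t
\end{equation}
as long as it does not break down, as in \cite{GL,GLn}. These terms need not converge to the d-stabilizing solution; see Example~\ref{ex:wrong}. We keep a few more rows than columns instead.

For $s\ge t$ let $K_{s,t}$ consist of the first $t$ block columns of $K_s$. Put
\[
\Phi=\bigl(K_{s,t}^*N_s^{-1}K_{s,t}\bigr)^{-1}K_{s,t}^*N_s^{-1}V_s ,
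\]
and define $\wh\Phi$ by interchanging the two systems. The approximation is
\begin{equation}\label{eq:rect}
X_{s,t}=\wh V_t^*\Phi+\wh\Phi^*V_t-\wh\Phi^*K_t\Phi .
\end{equation}
If $s=t$ and $K_t$ is invertible, this is \eqref{eq:sq}. For a definite equation, $K_{s,t}^*N_s^{-1}=P_t$, so $X_{s,t}=V_t^*(I+T_tT_t^*)^{-1}V_t$ for every $s\ge t$.

\begin{theorem}\label{thm:sections}
Suppose that \eqref{eq:ass} holds and that \eqref{eq:dare} has a d-stabilizing solution $X_\star$, with closed-loop operators $A_\star$ and $\wh A_\star$. There are an integer $d$ and a constant $c$ such that, for all $t\ge1$ and $s\ge t+d$, the inverses in $\Phi$ and $\wh\Phi$ exist and
\begin{equation}\label{eq:rate}
\N{X_\star-X_{s,t}}\le c\,\N{A_\star^t}\,\N{\wh A_\star^t}.
\end{equation}
If both state spaces are finite-dimensional, one may take any $d$ with $\ker V_d=\ker\op V$ and $\ker\wh V_d=\ker\wh{\op V}$, for instance the larger of the two dimensions.
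\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} the closed form is defined, so Lemma~\ref{lm:tail} applies to both systems.

First we choose $d$. We need constants $\kappa,\varepsilon\ge0$ with
\begin{equation}\label{eq:d}
\N{\op Vx}_-\le\kappa\N{N_d^{-1/2}V_dx}+\varepsilon\N x\quad\text{for all }x,\qquad \varepsilon\mu\N{\op K^{-1}}\le\tfrac12 ,
\end{equation}
and the same with hats. In finite dimensions, $\ker V_d=\ker\op V$ gives \eqref{eq:d} with $\varepsilon=0$. In general, apply Theorem~\ref{thm:main} to the definite equation of $\Sigma$. Let $\op O_1$ be its operator $\op O$ and $A_1$ its d-stable closed-loop operator. By Lemma~\ref{lm:tail} and \eqref{eq:shift},
\[
\N{\op Vx}_-=\N{\op O_1x}\le\N{\Pi_d\op O_1x}+\beta\N{\op O_1A_1^dx}=\N{N_d^{-1/2}V_dx}+\beta\N{\op O_1A_1^dx}.
\]
So \eqref{eq:d} holds with $\kappa=1$ for all large $d$.

Next we prove stability. Let $\phi\in\bY^t$ and $w=\wh{\op E}^*\phi$, so that $w=P_tw$. Put $e=\Pi_{t+d}w$ and $g=w-e$. Then $E_{t+d}\,g=0$ and $\N g\le\N w$. Let $x_t$ be the state reached from $0$ under the input of $g$. Lemma~\ref{lm:tail}, applied to $P_tg=w-P_te$, gives
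\[
\op Ew=\op EP_te-S^t\op Vx_t,\qquad \N{x_t}\le\mu\N w .
\]
The first $d$ entries of $(S^*)^tg=-(S^*)^te$ are those of a trajectory from $x_t$. Hence
\[
\N{N_d^{-1/2}V_dx_t}=\N{\Pi_d(S^*)^te}\le\N e .
\]
Since $S$ is a contraction on $\cH_-$ and $\op Ew=\op K\phi$, it follows from \eqref{eq:d} that
\[
\N w\le\N{\op K^{-1}}\,\N{\op Ew}_-\le\N{\op K^{-1}}(1+\kappa)\N e+\tfrac12\N w .
\]
The projectors $\Pi_s$ increase with $s$. So with $c_0=2(1+\kappa)\N{\op K^{-1}}$ we obtain
\begin{equation}\label{eq:stab}
\N\phi\le\N w\le c_0\N{\Pi_sw}=c_0\N{N_s^{-1/2}K_{s,t}\phi},\qquad s\ge t+d .
\end{equation}
Thus $\Phi$ is defined.

Now we estimate the error. By construction, $w_t=\wh{\op E}^*\Phi x$ minimizes
\[
\N{\Pi_s(\op Ox-w)}=\N{N_s^{-1/2}(V_sx-K_{s,t}\phi)}
\]
over $w=\wh{\op E}^*\phi$ with $\phi\in\bY^t$. Put $w'=\wh\Pi_t\op Ox$. Then $\Pi_s(w_t-w')$ is an orthogonal projection of $\Pi_s(\op Ox-w')$, and \eqref{eq:stab} gives $\N{w_t-w'}\le c_0\N{\op Ox-w'}$. Since $\op Ox\in\wh\cG^\perp$, Lemma~\ref{lm:tail} for $\wh\Sigma$ and \eqref{eq:shift} yield
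\[
\N{(\op O-\wh{\op E}^*\Phi)x}\le(1+c_0)\N{(I-\wh\Pi_t)\op Ox}\le(1+c_0)\wh\beta\,\N{\op OA_\star^tx}.
\]
The same argument defines $\wh\Phi$ and bounds $\wh{\op O}-\op E^*\wh\Phi$. Finally, expanding the product shows that
\[
X_\star-X_{s,t}=\bigl(\wh{\op O}-\op E^*\wh\Phi\bigr)^*\bigl(\op O-\wh{\op E}^*\Phi\bigr),
\]
and \eqref{eq:rate} follows.
\end{proof}

Some comments on \eqref{eq:rect} are in order.
\begin{enumerate}
\item The integer $d$ need not be known, since $s=2t$ works for all large $t$.
\item The formula uses only $V_s,T_s,\wh V_s,\wh T_s$, and it is real for real data. If $\dim\bY=l$ and $\dim\bU=m$, then $X_{s,t}$ has rank at most $sl$. The matrices $N_s$ and $K_{s,t}$ have displacement rank at most $l+m$.
\item The rate cannot be improved in general. In the definite case, $\Pi_t\preceq P_t$ and Lemma~\ref{lm:tail} give
\[
(A_\star^t)^*X_\star A_\star^t\preceq X_\star-X_{s,t}\preceq\beta^2(A_\star^t)^*X_\star A_\star^t .
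\]
\end{enumerate}

\section{CARE}\label{sec:care}
In this section the coefficients are matrices. We treat the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{eq:care}
\op C(X):=\wh A^*X+XA-XB\wh B^*X+\wh C^*C=0 .
\end{equation}
It includes the nonsymmetric equations of \cite{GLn} and the indefinite equations of \cite{GLh}. A solution is \emph{c-stabilizing} if $A_c=A-B\wh B^*X$ and $\wh A_c=\wh A-\wh BB^*X^*$ have all eigenvalues in the open left half plane. The pair $(C,A)$ is \emph{c-detectable} if $C$ annihilates no eigenvector of $A$ with $\Re\lambda\ge0$.

Fix $\gamma>0$ that is not an eigenvalue of $A$ or $\wh A$, and write $G=(A-\gamma I)^{-1}$. As in \cite[Section~4]{GL}, the Cayley transformation leads to the system
\[
\Sigma_\gamma=\bigl(I+2\gamma G,\ \sqrt{2\gamma}\,GB,\ \sqrt{2\gamma}\,CG,\ CGB\bigr),
\]
and likewise to $\wh\Sigma_\gamma$.

\begin{theorem}\label{thm:care}
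Let $(C,A)$ and $(\wh C,\wh A)$ be c-detectable. Then \eqref{eq:care} has a c-stabilizing solution if and only if the closed form of $\Sigma_\gamma,\wh\Sigma_\gamma$ is defined. In that case the solution is \eqref{eq:closed}, and Theorem~\ref{thm:sections} applies to it. If moreover $(\wh A,\wh B,\wh C)=(A,B,C)$, then $\rank X_\circ$ is the number of eigenvalues of $A$ in the open right half plane.
\end{theorem}
\begin{proof}
The matrices $A$ and $I+2\gamma G$ have the same eigenvectors, and $\lambda$ corresponds to $(\lambda+\gamma)/(\lambda-\gamma)$. By the Hautus test, \eqref{eq:ass} holds for $\Sigma_\gamma,\wh\Sigma_\gamma$. In view of Theorems~\ref{thm:main} and~\ref{thm:growth}, it suffices to show that the two equations have the same stabilizing solutions.

Make the invertible substitution $\sqrt{2\gamma}\,x=(A-\gamma I)\xi+Bv$, $u=-v$, and the same with hats. The next state $x^+$ and the output $y$ of $\Sigma_\gamma$ then satisfy
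\[
\sqrt{2\gamma}\,x^+=(A+\gamma I)\xi+Bv,\qquad y=C\xi .
\]
Therefore
\begin{equation}\label{eq:cong}
q_X=\ip{\op C(X)\xi}{\hat\xi}+\ip{v+\wh B^*X\xi}{\hat v+B^*X^*\hat\xi}.
\end{equation}

Let $X$ be c-stabilizing. The matrix $M=I-\wh B^*XGB$ is nonsingular because $A_c-\gamma I$ is. Hence $v+\wh B^*X\xi=-M(u-Fx)$ for some $F$, and likewise with hats. So \eqref{eq:cong} has the form \eqref{eq:square} with $R_X=\wh M^*M$. On the subspace $u=Fx$ we have $x^+=(A_c+\gamma I)(A_c-\gamma I)^{-1}x$, and the same holds with hats. Thus $X$ is d-stabilizing.

Conversely, let $X$ be d-stabilizing. On the subspace $u=Fx$ we have $\sqrt{2\gamma}\,\xi=x^+-x=(A_\star-I)x$, so this subspace is the graph of a map $\xi\mapsto v$. By \eqref{eq:square}, the form \eqref{eq:cong} vanishes there for all $\hat\xi,\hat v$. Taking $\hat\xi=0$ gives $v=-\wh B^*X\xi$, and then $\op C(X)=0$. Again $A_\star=(A_c+\gamma I)(A_c-\gamma I)^{-1}$, so $A_c$ has its eigenvalues in the open left half plane. The argument for $\wh A_c$ is symmetric.
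\end{proof}

\section{Examples and discussions}\label{sec:ex}
All examples have $D=\wh D=0$, $\wh A=A$ and $\wh B=B$.

\begin{example}[The defect]
Let $B=C=\wh C=1$. For $A=1$, the column $\op V=(1,1,\dots)$ is not square-summable and $\op T$ is unbounded. Still $X_\circ=0$, and closed operators in $\ell^2$ give $X_\star=(1+\sqrt5)/2$.

For $A=2$ we have $X_\star=2+\sqrt5$. By Theorems~\ref{thm:l2} and~\ref{thm:growth}, $X_\circ$ is the nonzero solution of $X=4X/(1+X)$, namely $3$. Thus $\op N^{-1/2}\op V$ does not exist. In \eqref{eq:repair}, $\op V_\circ=(1,\frac12,\frac14,\dots)$ and the second term is $\sqrt5-1$. The identity \eqref{eq:closed} holds for both values of $A$.
\end{example}

\begin{example}[Square sections with a wrong limit]\label{ex:wrong}
Let
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}2&1\\0&1\end{bmatrix},\quad \wh C=\begin{bmatrix}2&1\\0&-1\end{bmatrix}.
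\]
The solutions of \eqref{eq:dare} are $\left[\begin{smallmatrix}4&2\\2&\tau\end{smallmatrix}\right]$ with $\tau=4-4/(1+\tau)$, that is, $\tau=0$ or $\tau=3$. Their closed-loop eigenvalues are $0$ and $-2/(1+\tau)$, so only $\tau=3$ is d-stabilizing.

The first iterate $X_1=\wh C^*C$ is the solution with $\tau=0$. Hence the square sections \eqref{eq:sq} exist for all $t\ge1$ and all equal the wrong solution. In contrast, \eqref{eq:closed} is the solution with $\tau=3$. Since $C$ and $\wh C$ are nonsingular, one extra block row suffices, and $\N{X_\star-X_{t+1,t}}=O(4^{-t})$.
\end{example}

\begin{example}[The number of extra rows]
Let all eigenvalues of $A\in\mathbb C^{n\times n}$ satisfy $|\lambda|>1$. Let $(A,B)$ be controllable, and let $H$ be a row vector with $(H,A)$ observable. Take $C=\left[\begin{smallmatrix}H\\0\end{smallmatrix}\right]$ and $\wh C=\left[\begin{smallmatrix}0\\H\end{smallmatrix}\right]$. Then \eqref{eq:dare} is the Bernoulli equation. Its d-stabilizing solution is the nonsingular matrix
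\[
X_\star=\Bigl(\sum_{k\ge1}A^{-k}BB^*(A^*)^{-k}\Bigr)^{-1},
\]
with closed-loop matrix $X_\star^{-1}(A^*)^{-1}X_\star$. Theorem~\ref{thm:sections} applies with $d=n$.

No smaller $d$ works. For $d<n$ choose $x\ne0$ with $V_dA^tx=0$. The outputs of the two systems lie in orthogonal subspaces, so $\wh T_t^*V_t=0$ and $\wh V_t^*V_t=0$. Hence $K_{t+d,t}V_tx=V_{t+d}x$. Whenever $X_{t+d,t}$ is defined, this gives $\Phi x=V_tx$ and $X_{t+d,t}x=0$. Singular matrices cannot converge to $X_\star$.
\end{example}

\section{Conclusion}\label{sec:concl}
For detectable equations, the Toeplitz-structured closed form is an exact operator identity precisely when the d-stabilizing solution exists, and rectangular sections then approximate it geometrically. Under the assumptions of \cite{GL}, closed operators in $\ell^2$ give the same formula for $\rho(A)\le1$. For $\rho(A)>1$ they give it only after the correction \eqref{eq:repair}.

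We have not treated the stochastic equations of \cite{GLs}, or convergence rates when the closed loop has spectrum on the unit circle. Theorem~\ref{thm:sections} concerns exact arithmetic. The matrix $N_s$ can be very ill-conditioned for unstable $A$, and a rounding error analysis of \eqref{eq:rect} remains to be done.

\appendix
\section{A system with slowly growing powers}\label{app}
We prove the second statement in Item~2 of Theorem~\ref{thm:growth}. Sequences in $\ell^2(\mathbb C)$ are identified with functions in the Hardy space $H^2$ of the unit disk.

We use the following facts on Riesz products \cite[Chapter~V, Section~7]{Zyg}. Let $n_j$ be positive integers with $n_{j+1}\ge4n_j$. Then the densities $\nu_j(\tau)=\prod_{i\le j}(1+\cos n_i\tau)$ converge weakly to a singular probability measure $\nu$ on the circle. The Fourier coefficients of $\nu-\nu_j$ have modulus at most one, and they vanish at the frequencies $|p|<n_{j+1}/2$. We set $\nu_0=1$.

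Since $\omega_k\to\infty$, we can choose the $n_j$ so large that
\[
2(k+1)^2>n_j\quad\text{implies}\quad\log\omega_k\ge2^j .
\]
Given $k\ge1$, put $r=k/(k+1)$, and let $j\ge0$ be the least integer with $n_{j+1}\ge2(k+1)^2$. On $|z|=r$, the Poisson integral of $\nu$ is at most
\[
2^j+\sum_{|p|\ge n_{j+1}/2}r^{|p|}\le2^j+2(k+1)e^{-(k+1)}\le2+\log\omega_k .
\]
Hence the singular inner function $\theta(z)=\exp\bigl(-\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)\bigr)$ satisfies
\begin{equation}\label{eq:theta}
|1/\theta(z)|\le e^2\omega_k\qquad\text{for }|z|=k/(k+1).
\end{equation}

Let $\bX$ consist of the functions $g=f/\theta$ with $f\in H^2\ominus\theta H^2$, normed by $\N g=\N f$. Equivalently, $\theta g\in H^2$ and the boundary values of $g$ are orthogonal to $H^2$ in $L^2$. Define
\[
Ag=\frac{g-g(0)}{z},\qquad Cg=g(0),\qquad B1=\frac1\theta-\overline{\theta(0)},\qquad D=0 .
\]
The second description of $\bX$ shows that $Ag$ and $B1$ belong to $\bX$, and that $\N{Ag}^2=\N g^2+|g(0)|^2$. Moreover, $CA^pg$ is the Taylor coefficient $g_p$ of $g$. Using $r^{-k}\le e$ and \eqref{eq:theta}, we get
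\[
\N{A^kg}^2=\N g^2+\sum_{p<k}|g_p|^2\le\N g^2+\frac{r^{-2k}}{2\pi}\int_0^{2\pi}|g(re^{i\tau})|^2\,d\tau\le(1+e^6\omega_k^2)\N g^2 .
\]
Thus $A$ and $C$ are bounded, and $\N{A^k}\le21\omega_k$.

For $u\in H^2$, the output $\op Vg+\op Tu$ has the generating function
\[
\frac{f+zu}{\theta}-\overline{\theta(0)}\,zu .
\]
It lies in $H^2$ exactly when $f+zu\in\theta H^2$. The choice $zu=f(0)\theta/\theta(0)-f$ is admissible. So $\op V\bX\subset\cH_-$, and Theorem~\ref{thm:main} provides a positive semi-definite solution. Every admissible $u$ has $zu=\theta h-f$ with $h\in H^2$, so $\N u^2=\N h^2+\N f^2\ge\N g^2$. By \eqref{eq:defect}, $X_\circ\succeq I$. \qed

\end{document}
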